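# A Three-Point Proof of the Regret–Inference Lower Bound in Linear Stochastic Bandits under Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Fang (2026) showed that a linear bandit policy with regret $O(T^\beta)$ and safety cost $O(\delta_T)$ has worst-case estimation error $\Omega((\delta_T+T^\beta)^{-1/2})$. Their proof uses a reduction to testing, the Neyman–Pearson lemma, Pinsker's inequality, the chain rule for relative entropy, and linear programming duality. We prove the same theorem, with the same numerical constant, using none of these tools. We perturb the parameter in two opposite directions, so that the noise cancels when the two likelihood ratios are bounded and added. The proof needs only the Gaussian density, the bound $e^z\ge 1+z$, and the triangle inequality. We also extend the theorem from their three-armed instance to every finite action set in dimension at least three.

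## 1. Introduction

An adaptive experiment is often expected to earn reward, respect a safety budget, and end with a good estimate of the model. In a linear bandit these goals can conflict, because the arms that a good safe policy plays may reveal nothing about some direction of the parameter. Measuring that direction then costs reward or safety.

The main theorem of Shao and Fang (2026, Theorem 3.1) turns this conflict into a minimax lower bound. It is the impossibility half of their description of the Pareto frontier. The other half is an algorithm, which we do not revisit.

The difficulty in the lower bound is adaptivity. The likelihood ratio between two environments contains a sum of noise terms whose coefficients the policy chooses as it runs. The usual proof removes this sum by taking the expected logarithm, and must then work back from relative entropy to total variation, to testing error, and to estimation error. We instead compare both environments with their midpoint. The sum then appears once with each sign, and it cancels on every history.

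**Contributions.**

1. *An Elementary Proof.* We prove the theorem of Shao and Fang in three short steps that cite no other result (Section 3). The proof uses no test, divergence, or martingale property, and it never determines the optimal safe policy.

2. *Arbitrary Action Sets.* We show that the bound holds for every finite action set when $d\ge3$, and that it can fail when $d=2$ (Section 4). The main proof does not depend on this extension.

### 1.1. Related Works

**Trade-off between Regret and Inference.** Erraqabi et al. (2017) studied the balance between reward and estimation error, and Simchi-Levi and Wang (2023) identified the Pareto frontier for multi-armed bandits. Shao and Fang (2026) treated linear bandits with the expected-cost constraint of Liu et al. (2021). The theorem and the hard instance in Section 3 are theirs.

The closest later arguments we know are those of Ma, Cai and Wei (2026), for confidence intervals, and Wang and Zhang (2026), for regularized regret. Neither has a safety budget. Ma, Cai and Wei avoid a linear program by bounding each arm's information by a multiple of its reward gap, and our third step is of that kind. Both papers still use a two-point inequality, the chain rule, and Pinsker's inequality. Our first two steps replace these.

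**Bandits with Constraints.** Combining regret and cost with a multiplier gives the *reduced costs*, or *Lagrangian gaps*, known from bandits with knapsacks (Li, Sun and Ye, 2021; Sankararaman and Slivkins, 2021). The weights $10:1$ in our third step are the ratio of the dual variables found by Shao and Fang. We only observe that they can be used directly.

**Symmetric Perturbations.** Averaging Gaussian likelihood ratios over opposite shifts is a classical device. It proves the lower bound, usually attributed to Borell (1977), on the Gaussian measure of a translated symmetric set; see van der Vaart and van Zanten (2008). Passing a loss directly through a likelihood ratio appears in Brown and Low (1996), and three equally spaced test points appear in Merhav (2024). Our observation is that the symmetrization holds history by history, so it applies unchanged to an adaptive design.

## 2. Preliminaries

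### 2.1. Notation

We write $[K]=\{1,\dots,K\}$ and $z^+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\Delta_K$ is the set of probability vectors on $[K]$. The number of pulls of arm $a$ in $T$ rounds is $N_a$.

### 2.2. Problem Formulation

There are $K$ arms with known features $x_1,\dots,x_K\in\mathbb R^d$. An environment is a pair $\nu=(\theta,\boldsymbol c)$ in $\mathcal V=\mathcal B_\theta\times\mathcal B_c$, where $\mathcal B_\theta\subset\mathbb R^d$ and $\mathcal B_c\subset\mathbb R^K$ are bounded. In round $t$, a possibly randomized policy uses its past observations to choose an arm $a_t$. It receives the reward

$$y_t=\langle x_{a_t},\theta\rangle+\eta_t$$

and pays a cost $Z_t(a_t)$. The costs $Z_t(a)$ have means $c_a$ and a law that does not depend on $\theta$. They are independent across rounds and independent of the reward noise. An estimator $\hat\theta$ is any measurable function of the history.

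Let $\mu_a=\langle x_a,\theta\rangle$, and let

$$\mu^*=\max\{\langle \boldsymbol p,\boldsymbol\mu\rangle:\ \boldsymbol p\in\Delta_K,\ \langle \boldsymbol p,\boldsymbol c\rangle\le0\}$$

be the best reward of a safe mixture of arms. The regret and the safety cost are

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}),\qquad \mathcal C(T)=\mathbb E\sum_{t=1}^T Z_t(a_t)=\mathbb E\sum_{t=1}^T c_{a_t}.$$

Shao and Fang leave three conventions out of their theorem's statement and fix them in its proof (their Appendix B). We make them explicit.

- **Budgets.** The constants in $\mathcal R(T)=O(T^\beta)$ and $\mathcal C(T)=O(\delta_T)$ are common to the policy class. Given $C_R,C_S>0$, the class $\Pi(\beta,\delta_T)$ consists of the policies that satisfy
$$\mathcal R(T)\le C_RT^\beta,\qquad \mathcal C(T)\le C_S\delta_T$$
throughout $\mathcal V$. Their proof takes $C_S=1$.

- **Noise.** The model allows $\sigma$-subGaussian noise, and the lower bound is witnessed by Gaussian noise. We take the $\eta_t$ to be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

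- **Instance.** The arms and the environment class are as follows.

**Assumption 2.1** (Hard Instance of Shao and Fang). The arms are

$$x_1=(0.2,\,0),\qquad x_2=(0.4,\,0),\qquad x_3=(0.1,\,0.1).$$

The set $\mathcal B_c$ contains $(-1,1,2)$, and $\mathcal B_\theta$ contains the segment $\{(1,s):0\le s\le2\rho\}$ for some $\rho>0$. By shrinking $\rho$, we take $\rho\le3$.

Their proof uses the parameters $(1,0)$ and $(1,2\Delta)$ with $\Delta=10\sigma'/\sqrt{\delta_T+10CT^\beta}$. As $\delta_T$ ranges over $[0,\infty)$, these points fill such a segment. Some condition on the instance is necessary (Remark 4.2).

## 3. Pareto Optimal Trade-off

Only arm 3 measures the second coordinate of $\theta$. Moving pulls between arms 1 and 2 exchanges regret for safety cost, but leaves $10\mathcal R(T)+\mathcal C(T)$ unchanged. That combination therefore limits the number of pulls of arm 3, and few pulls should mean a poor estimate. The theorem makes this precise.

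**Theorem 3.1** (Pareto Minimax Lower Bound; Shao and Fang, 2026). *Under Assumption 2.1, there are constants $\sigma',C>0$ such that, for every $T\ge1$, $\beta\in(0,1)$ and $\delta_T\ge0$,*

$$\inf_{\boldsymbol\pi\in\Pi(\beta,\delta_T),\ \hat\theta}\ \ \sup_{\nu=(\theta,\boldsymbol c)\in\mathcal V}\ \mathbb E_\nu^{\boldsymbol\pi}\|\hat\theta-\theta\|\ \ge\ \frac{5\sigma'}{2\sqrt{\delta_T+10CT^\beta}}.\tag{1}$$

*One may take $C=\max\{C_R,\,10\sigma^2/\rho^2\}$ and $\sigma'=\sigma/\sqrt A$, where $A=\max\{1,C_S\}$.*

*Proof of Theorem 3.1.* Fix an admissible policy and an estimator. Let $r$ be their worst-case expected error, which we may assume is finite. Consider three environments in $\mathcal V$ with the same costs and with parameters $\theta$ and $\theta\pm v$, to be chosen in Step 3. Write $\mathbb E$ and $\mathbb E_\pm$ for the corresponding expectations, and let $h=\|v\|$.

**Step 1: Cancelling the Noise**

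Condition on the policy's random seed and on all the costs, whose joint law is the same in the three environments. Each $a_t$ is then a fixed function of $y_1,\dots,y_{t-1}$. Under a parameter $\theta'$, the rewards have joint density

$$(2\pi\sigma^2)^{-T/2}\exp\Big(-\frac1{2\sigma^2}\sum_{t=1}^T\big(y_t-\langle x_{a_t},\theta'\rangle\big)^2\Big).$$

Expanding the squares shows that the likelihood ratio of $\theta\pm v$ to $\theta$ is $L_\pm=e^{\pm S-J}$, where

$$S=\frac1{\sigma^2}\sum_{t=1}^T\langle x_{a_t},v\rangle\big(y_t-\langle x_{a_t},\theta\rangle\big),\qquad J=\frac1{2\sigma^2}\sum_{t=1}^T\langle x_{a_t},v\rangle^2 .$$

Since $e^z\ge1+z$, every history satisfies

$$\tfrac12(L_++L_-)\ \ge\ 1-J.\tag{2}$$

**Step 2: Bounding the Error**

Let $W=(h-\|\hat\theta-\theta\|)^+$, so that $0\le W\le h$ and $\mathbb EW\ge h-r$. By the triangle inequality, $\hat\theta$ is at distance at least $W$ from both $\theta+v$ and $\theta-v$. Hence, by (2),

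$$r\ \ge\ \tfrac12\big(\mathbb E_+W+\mathbb E_-W\big)\ =\ \mathbb E\big[W\cdot\tfrac12(L_++L_-)\big]\ \ge\ \mathbb E[W(1-J)]\ \ge\ h-r-h\,\mathbb EJ .$$

Rearranging gives

$$r\ \ge\ \frac h2\,(1-\mathbb EJ).\tag{3}$$

**Step 3: Adding the Two Budgets**

Put $B=A(\delta_T+10CT^\beta)$ and $h=10\sigma/\sqrt B$. Since $B\ge100\sigma^2/\rho^2$, we have $h\le\rho\le3$. Choose

$$\theta=(1,h),\qquad v=(0,h),\qquad \boldsymbol c=(-1,1,2).$$

All three environments lie in $\mathcal V$. Under $\theta$, the mean rewards are $0.2$, $0.4$ and $0.1(1+h)$. The equal mixture of arms 1 and 2 is safe, so $\mu^*\ge0.3$. Therefore

$$
\begin{aligned}
10\,\mathcal R(T)&\ \ge\ \mathbb E\big[N_1-N_2+(2-h)N_3\big],\\
\mathcal C(T)&\ =\ \mathbb E\big[-N_1+N_2+2N_3\big].
\end{aligned}
$$

Adding the two lines and using admissibility gives $B\ge(4-h)\,\mathbb EN_3\ge\mathbb EN_3$.

Only arm 3 contributes to $J$, so $J=(0.1h)^2N_3/(2\sigma^2)=N_3/(2B)$. Thus $\mathbb EJ\le1/2$, and (3) yields

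$$r\ \ge\ \frac h4\ =\ \frac{5\sigma'}{2\sqrt{\delta_T+10CT^\beta}}.\qquad\square$$

*Remark* 3.2 (On the Constants). The term $10\sigma^2/\rho^2$ in $C$ serves only to ensure $h\le\rho$ at short horizons. If $C_S=1$ and $C_RT^\beta\ge10\sigma^2/\rho^2$, the proof works with $\sigma'=\sigma$ and $C=C_R$. These are the constants of Shao and Fang. In that case $h$ is their $\Delta$, and $\theta\pm v$ are their two parameters.

If $\mathcal B_\theta$ extends to both sides of $(1,0)$, the bound doubles. Take $\theta=(1,0)$ and $v=(0,h)$ with $h=20\sigma/\sqrt B$, and suppose $\theta\pm v\in\mathcal B_\theta$. The addition in Step 3 now gives $\mathbb EN_3\le B/4$, while $J=2N_3/B$. So (3) gives $r\ge h/4=5\sigma/\sqrt B$.

*Remark* 3.3 (On the Policy Class). The proof uses the budgets only at time $T$ and only in the middle environment. It therefore also covers the smaller class of policies that meet a safety budget in every round, which Shao and Fang consider in their Appendix B. It remains valid if the learner knows $\boldsymbol c$, or if the estimator also uses the costs and the random seed.

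## 4. Arbitrary Action Sets

Steps 1 and 2 use no property of the arms, so (3) holds for every action set. Step 3 needs a direction that cannot be measured without spending budget. In dimension three or more, a generic parameter always provides one.

**Theorem 4.1** (Lower Bound for Every Action Set). *Let $d\ge3$ and let $x_1,\dots,x_K\in\mathbb R^d$ be arbitrary. Suppose that $\mathcal B_\theta$ has nonempty interior and that some $\boldsymbol c\in\mathcal B_c$ has $\min_a c_a\le0$. Then there are constants $\sigma',C>0$ such that (1) holds for every $T\ge1$, $\beta\in(0,1)$ and $\delta_T\ge0$.*

The condition on $\boldsymbol c$ says only that a safe mixture exists. Appendix A contains the proof.

*Remark* 4.2 (On the Dimension). Theorem 4.1 fails for $d=2$. Take the arms $(1,0)$ and $(0,1)$, let $\mathcal B_c=\{(-1,1)\}$, and let $\mathcal B_\theta$ be the disc of radius $1/2$ about $(1,2)$. The second arm always has the larger mean, so the best safe mixture is $(1/2,1/2)$. Alternate between the arms, choosing the first by a fair coin. This policy has $\mathcal R(T)=\mathcal C(T)=0$, and for $T\ge2$ the sample means have expected error at most $\sigma\sqrt{2/\lfloor T/2\rfloor}$. This contradicts (1) for $\delta_T=0$ and large $T$.

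## 5. Conclusion

The lower bound of Shao and Fang follows from two cancellations. Adding the likelihood ratios of opposite perturbations removes the noise, and adding the regret and safety budgets removes the uninformative arms. The same argument, with a Lagrange multiplier in place of the explicit weights, covers every finite action set in dimension at least three.

**Future Work.** We have not determined the best constant in (1). It would also be useful to know how far the cancellation in Step 1 extends to non-Gaussian rewards, such as those of generalized linear bandits.

## A. Arbitrary Action Sets

This appendix proves Theorem 4.1. It uses one outside result, strong duality: if a linear program is feasible and bounded, then its dual has an optimal solution with the same value (Schrijver, 1986, Chapter 7).

**Choosing the parameter.** Fix $\boldsymbol c\in\mathcal B_c$ with $\min_ac_a\le0$. Consider the finitely many vectors

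$$x_b-x_a\qquad\text{and}\qquad w_{abe}=(c_b-c_a)(x_e-x_a)-(c_e-c_a)(x_b-x_a),\qquad a,b,e\in[K].$$

Finitely many hyperplanes cannot cover a nonempty open set. So we can choose $\theta$ in the interior of $\mathcal B_\theta$ that is orthogonal to none of the nonzero vectors in this list. Choose $\rho>0$ so that $\mathcal B_\theta$ contains the closed ball of radius $\rho$ about $\theta$.

**Choosing the direction.** At $(\theta,\boldsymbol c)$, the program defining $\mu^*$ is feasible and bounded. Its dual minimizes $z$ subject to $\lambda\ge0$ and $z+\lambda c_a\ge\mu_a$ for all $a$. Hence there is $\lambda\ge0$ such that

$$g_a:=\mu^*-\mu_a+\lambda c_a\ \ge\ 0\qquad\text{for all }a\in[K].$$

Let $F=\{a:g_a=0\}$. For $a,b\in F$ we have $\langle x_b-x_a,\theta\rangle=\lambda(c_b-c_a)$. It follows that $\langle w_{abe},\theta\rangle=0$ for all $a,b,e\in F$, and so $w_{abe}=0$ by the choice of $\theta$. There are two cases.

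- If $c_a\ne c_b$ for some $a,b\in F$, then $w_{abe}=0$ places every $x_e$ with $e\in F$ in the span of $x_a$ and $x_b$.
- Otherwise $\langle x_b-x_a,\theta\rangle=0$ for all $a,b\in F$. By the choice of $\theta$, all arms in $F$ then have the same feature vector.

In both cases the features of the arms in $F$ span at most two dimensions. Since $d\ge3$, some unit vector $u$ is orthogonal to all of them. The remaining arms have $g_a>0$, so there is $\kappa>0$ such that

$$\langle x_a,u\rangle^2\le\kappa\,g_a\qquad\text{for all }a\in[K].$$

**Applying the three-point bound.** Set

$$M=\max\Big\{\frac{\kappa C_R}{10},\ \kappa\lambda C_S,\ \frac{\sigma^2}{10\rho^2}\Big\},\qquad h=\frac{\sigma}{\sqrt{M(\delta_T+10T^\beta)}},\qquad v=hu.$$

Then $h\le\rho$, so $\theta\pm v\in\mathcal B_\theta$. For any admissible policy,

$$\mathbb EJ\ \le\ \frac{h^2\kappa}{2\sigma^2}\,\mathbb E\sum_{t=1}^Tg_{a_t}\ =\ \frac{h^2\kappa}{2\sigma^2}\big(\mathcal R(T)+\lambda\,\mathcal C(T)\big)\ \le\ \frac{h^2M(\delta_T+10T^\beta)}{2\sigma^2}\ =\ \frac12 .$$

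By (3), every estimator has worst-case expected error at least $h/4$. This is (1) with $C=1$ and $\sigma'=\sigma/(10\sqrt M)$, and neither constant depends on $T$, $\beta$ or $\delta_T$. $\square$
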